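# Privately Solving Constraint Satisfaction Problems and a Differentially Private Schaefer Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give polynomial-time differentially private algorithms for constraint satisfaction problems in which each constraint belongs to an individual. For every tractable Boolean constraint language, our algorithms violate only $\tilde O(n/\varepsilon)$ constraints of a satisfiable instance on $n$ variables. This matches the Exponential Mechanism and is optimal up to logarithmic factors. The same bound holds over any finite domain for width-one, Mal'tsev and majority languages. The main tool is a private algorithm for strongly connected components. We also show that, for every finite language, $\tilde O(n/\varepsilon)$ constraints suffice to privately match the best approximation guarantee allowed by the Unique Games Conjecture.

## 1 Introduction

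The Exponential Mechanism (McSherry and Talwar, 2007) privately selects a hypothesis that fits nearly all of a dataset, but generally takes exponential time. This paper asks when an efficient algorithm for fitting the data exactly can be turned into an efficient private algorithm that is about as accurate as the Exponential Mechanism.

### 1.1 Privately Solving Satisfiable Instances

Bun and Fang (2026) achieved this for decision lists by privatizing the greedy algorithm of Rivest (1987). That algorithm is forward chaining on a Horn formula. A rule becomes usable once all the examples on which it errs are covered, and an example becomes covered once a usable rule fires on it. Horn formulas are just one of the tractable cases in the dichotomy theorem of Schaefer (1978), which suggests a question.

*Is privacy nearly free for decision lists because their consistency problem is Horn, or would any tractable consistency problem do?*

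We study this for constraint satisfaction problems (CSPs). The $n$ variables are public, and each individual holds one constraint from a fixed language $\Gamma$. On satisfiable instances the Exponential Mechanism violates $O(n/\varepsilon)$ constraints, however many there are. The obvious efficient method publishes the frequently repeated constraints and solves those, which can violate $\tilde\Theta(n^k/\varepsilon)$ constraints at arity $k$. Adding noise to the instance destroys the satisfiability on which the solver relies.

**Theorem 1 (Informal Statement of Theorems 4, 6, 13 and 15).** *Suppose $\Gamma$ has width one, a Mal'tsev polymorphism, or a majority polymorphism. Then a polynomial-time $(\varepsilon,\delta)$-differentially private algorithm violates $\tilde O(n/\varepsilon)$ constraints of any satisfiable instance. Unless a constant assignment always works, $\Omega(n/\varepsilon)$ violations are necessary.*

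This settles the question for Boolean languages (Corollary 16). In learning terms, if constraints are drawn i.i.d. from a satisfiable distribution, then $\tilde O(n/\alpha\varepsilon)$ examples give error $\alpha$ in polynomial time, by a Chernoff bound and a union bound over assignments.

**Techniques.** For width one, forward chaining with noisy thresholds works. For Mal'tsev languages, we subsample the constraints and give each variable in turn a random feasible value. One extra constraint changes only a constant number of the resulting feasible sets.

The hard case is majority, which includes 2-SAT. Propagating from a guessed literal fails, because each of its consequences may rest on a single individual's clause. We instead compute strongly connected components privately. A regularized metric either certifies a large strongly connected core or shows that a sparse balanced cut exists. In the second case we publish a noisy solution of a semidefinite program (SDP). Rounding it directly would lose a fraction of *all* arcs. We therefore use it only to choose terminals, and let a private minimum cut place the boundary.

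### 1.2 Private Approximation for Every Constraint Language

Our second result drops both tractability and satisfiability, in exchange for measuring error as a fraction of the constraints. The benchmark is the integrality gap of the basic SDP, which no polynomial-time algorithm can beat under the Unique Games Conjecture (Raghavendra, 2008).

**Theorem 2 (Informal Statement of Theorem 14).** *For every finite language and constant $\eta>0$, a polynomial-time $(\varepsilon,\delta)$-differentially private algorithm matches the integrality gap curve of the basic SDP, up to $\eta$, on all instances with at least $\tilde O(n/\varepsilon)$ constraints.*

**Techniques.** We regularize the SDP by matrix entropy, the matrix form of Winnow's potential (Tsuda et al., 2005), and publish Gaussian samples of its solution. The samples group the variables into constantly many types. The Exponential Mechanism can then be run efficiently on assignments to the types.

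**Related Work.** For linear equations, Theorem 1 is due to Kasiviswanathan et al. (2011). We reuse their subsampling argument, with a new sampler in place of a uniformly random solution. The width-one case is a short application of noisy thresholds, close to the private set cover of Gupta et al. (2010) and the private peeling of Dhulipala et al. (2023). We know of no earlier near-linear bound for general Mal'tsev languages, 2-SAT, or strong components.

For 2-SAT, the best bound independent of the number of constraints that we can extract from prior work is $\tilde O(n^{3/2}/\varepsilon)$. It comes from running the algorithm of Agarwal et al. (2005) on a synthetic instance built as in Gupta et al. (2012). For undirected graphs with $m$ edges, efficient cut release has additive error $\tilde O(\sqrt{mn/\varepsilon})$ (Eliáš et al., 2020). At constant $\varepsilon$ it has error $n^{1.25+o(1)}$ if multiplicative error is also allowed (Aamand et al., 2025). Publishing Gaussian samples of a regularized SDP solution is an idea of Eliáš et al., who use a log-determinant regularizer. Grouping variables into types is due to Raghavendra and Steurer (2009). Dharangutte et al. (2026) study purely multiplicative private approximation of Max-CSPs, where the instance may be small relative to $n/\varepsilon$.

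Our results leave open whether additive error $\tilde O(n/\varepsilon)$ is achievable for every tractable language on larger domains, and whether 2-SAT admits it with $\delta=0$.

## 2 Preliminaries

**Constraint Languages.** A language $\Gamma$ is a finite set of nonempty relations of arity at most $k$ on a domain $D$ of size $q\ge2$. An instance $S$ is a multiset of $m$ constraints, each applying a relation to some of $n\ge2$ variables. We write $\mathrm{OPT}(S)$ for the fewest constraints violated by any assignment. Constants may depend on $\Gamma$, and $\tilde O$ hides polylogarithmic factors in $n$, $1/\delta$ and the inverse failure probability.

A *polymorphism* is an operation on $D$ that preserves each relation when applied coordinatewise. A ternary operation $f$ is *Mal'tsev* if $f(a,b,b)=f(b,b,a)=a$. It is a *majority* if $f(a,a,b)=f(a,b,a)=f(b,a,a)=a$. CSPs with either kind of polymorphism are solvable in polynomial time, even with some variables pinned to values (Bulatov and Dalmau, 2006; Feder and Vardi, 1998).

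**Arc Consistency.** Fix sets $E_v\subseteq D$. A constraint is *arc consistent* for them if, for each of its variables $v$, every value in $E_v$ extends to a satisfying assignment of that constraint within the sets. A language has *width one* if there is a map $\varphi$ from nonempty subsets of $D$ to $D$ such that $x_v=\varphi(E_v)$ satisfies every arc consistent constraint (Feder and Vardi, 1998). Horn and dual Horn languages have width one, with $\varphi=\min$ and $\varphi=\max$.

**Differential Privacy.** Datasets are neighbors if they differ by adding one record. An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(S)\in O]\le e^\varepsilon\Pr[M(S')\in O]+\delta$ for all neighbors $S,S'$ and all events $O$ (Dwork et al., 2006). Privacy is required on unsatisfiable inputs too. We take $0<\varepsilon\le1$ and $0<\delta<1/2$.

We use composition, group privacy, amplification by subsampling, and the Laplace and Gaussian mechanisms (see Dwork and Roth, 2014; Kasiviswanathan et al., 2011). In particular, replacing each constraint by $O(1)$ records costs only constant factors. As usual, we work with exact real arithmetic and sampling.

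## 3 Private Solvers for Width-One and Mal'tsev Languages

### 3.1 DP-Propagate

A *definite clause* says that if all variables in its body are true, then so is its head. For a set $X$ of variables, let $c_v(X)$ count the clauses with head $v$ and body contained in $X$.

> **Algorithm 1: DP-Propagate**
>
> **Input:** definite clauses on $N$ variables, a public set $X_0$, failure probability $\beta$.
> 1. Set $\tau=\log(N/\beta)/\varepsilon$ and draw independent thresholds $t_v=\tau+\mathrm{Lap}(1/\varepsilon)$.
> 2. Start from $X=X_0$. While some $v\notin X$ has $c_v(X)\ge t_v$, add $v$ to $X$.
> 3. Return $X$.

**Lemma 3.** *DP-Propagate is $\varepsilon$-DP. With probability $1-\beta$, its output is contained in every model of the clauses that contains $X_0$, and violates at most $2N\tau$ clauses.*

*Proof.* The counts are monotone in $X$, so the order of additions is irrelevant. An extra clause with head in $X_0$ has no effect. Consider one with head $v\notin X_0$, and fix all thresholds except $t_v$. Let $X^-$ be the result when $v$ is forbidden, and $X^+$ the result when $v$ is added at the start. Neither depends on the extra clause. The output is $X^+$ if $c_v(X^-)\ge t_v$, and $X^-$ otherwise. This is a post-processing of one Laplace query of sensitivity one.

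With probability $1-\beta$, all thresholds lie in $(0,2\tau)$. Then each addition is forced by at least one clause, and each $v\notin X$ is the head of fewer than $2\tau$ violated clauses. ∎

**Theorem 4.** *Given public initial domains, an $\varepsilon$-DP polynomial-time algorithm outputs subsets $E_v$ of them such that, with probability $1-\beta$:*

1. *every solution within the initial domains lies in $\prod_vE_v$; and*
2. *all but $O(n\log(n/\beta)/\varepsilon)$ constraints are arc consistent for the sets $E_v$.*

*Hence satisfiable instances of a width-one language can be solved privately with this many violations.*

*Proof.* Introduce a Boolean variable "$c$ is deleted from $v$" for each pair $(v,c)$, and let $X_0$ record the initial domains. For each constraint, include every clause saying that some set of deletions on its variables leaves a value unsupported, so that this value is also deleted. This gives $O(1)$ clauses per constraint.

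A solution $x$ gives the model $\{(v,c):c\ne x_v\}$. A constraint none of whose clauses is violated is arc consistent. Apply Lemma 3, and for width one output $x_v=\varphi(E_v)$. ∎

### 3.2 DP-Decimate

For a satisfiable instance $R$, define a distribution $\mu_R$ on solutions as follows. For $j=1,\dots,n$, choose $x_j$ uniformly among the values for which $x_1,\dots,x_j$ extends to a solution. Set $\mu_R=0$ if $R$ is unsatisfiable. Let $C=q^{q^k}$.

**Lemma 5.** *If $\Gamma$ has a Mal'tsev polymorphism $f$, then $\mu_{R+z}(x)\le C\mu_R(x)$ for every instance $R$, constraint $z$ and assignment $x$.*

*Proof.* We may assume that $x$ satisfies $R+z$. Let $A_j$ and $A_j'$ be the feasible values at step $j$, given the prefix $x_{<j}$, for $R$ and $R+z$ respectively. Then
$$\mu_{R+z}(x)/\mu_R(x)=\prod_j|A_j|/|A'_j|.$$
Let $B_j$ be the projection, onto the variables of $z$, of the solutions of $R$ that extend $x_{<j}$. These nonempty sets form a decreasing chain, so $B_{j+1}\ne B_j$ for fewer than $q^k$ indices $j$. It suffices to show that $A'_j=A_j$ whenever $B_{j+1}=B_j$.

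Take $a\in A_j$, witnessed by a solution $u$ of $R$. Since $B_{j+1}=B_j$, some solution $w$ of $R$ extends $x_{\le j}$ and agrees with $u$ on the variables of $z$. Then $f(u,w,x)$ is a solution of $R$ extending $x_{<j}$. Its $j$th coordinate is $f(a,x_j,x_j)=a$. On the variables of $z$ it agrees with $x$, so it satisfies $z$. Thus $a\in A'_j$. ∎

> **Algorithm 2: DP-Decimate**
> 1. With probability $1/4$, return the failure symbol $\bot$.
> 2. Form $R$ by keeping each constraint independently with probability $\gamma=\varepsilon/(2C)$.
> 3. Return $\bot$ if $R$ is unsatisfiable, and a sample from $\mu_R$ otherwise.

**Theorem 6.** *For a Mal'tsev language, DP-Decimate is $\varepsilon$-DP and runs in polynomial time. On satisfiable instances it violates $O(n/\varepsilon)$ constraints with probability at least $2/3$.*

*Proof.* The feasible sets are computed by pinning variables. By Lemma 5, adding a constraint multiplies the probability of each assignment by a factor in $[1-\gamma,1+\gamma C]$. The probability of $\bot$ is at least $1/4$ and changes by at most $\gamma$. This proves privacy.

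An assignment violating more than $(n\log q+3)/\gamma$ constraints satisfies $R$ with probability at most $e^{-3}q^{-n}$. A union bound gives total failure probability at most $1/4+e^{-3}<1/3$. ∎

## 4 Differentially Private Strong Components

### 4.1 Subroutines

The first subroutine publishes a matrix that is entrywise close to a nearly optimal one. Write $\|\cdot\|_{\max}$ for the largest absolute entry.

**Lemma 7 (DP-Gram).** *Let $\mathcal K$ be a public, nonempty, compact convex set of positive semidefinite $N\times N$ matrices with diagonal entries at most $1$. Suppose each record $z$ has a convex loss $\ell_z$ that is $L$-Lipschitz for $\|\cdot\|_{\max}$. For $\xi,\beta\in(0,1)$, an $(\varepsilon,\delta)$-DP algorithm outputs $G'\in\mathcal K$ such that, with probability $1-\beta$, some $G\in\mathcal K$ satisfies $\|G-G'\|_{\max}\le\xi$ and*
$$\sum_z\ell_z(G)\le\min_{H\in\mathcal K}\sum_z\ell_z(H)+O\!\left(\frac{LN\log(2N)\log(N/\beta\delta)}{\xi\varepsilon}\right).$$
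*It runs in polynomial time for the explicit programs used below.*

The proof is in Appendix A.

For a node set $A$ in a directed multigraph, let $\partial(A)$ count the arcs leaving $A$. The next lemma is a directed version of the private minimum cut of Dalirrooyfard et al. (2023).

**Lemma 8 (DP-Cut).** *Given disjoint public subsets $P,Q$ of $N$ nodes, an $\varepsilon$-DP polynomial-time algorithm finds $A$ with $P\subseteq A$ and $A\cap Q=\emptyset$. With probability $1-\beta$, the value $\partial(A)$ is within $2N\log(N/\beta)/\varepsilon$ of the minimum over such sets.*

*Proof.* Draw independent $Z_a\sim\mathrm{Lap}(2/\varepsilon)$ and minimize $\partial(A)+\sum_{a\in A}Z_a$ by a minimum cut computation. The excess is at most $\sum_a|Z_a|$, which gives the stated bound.

For privacy, fix the noise away from the endpoints of an extra arc. For each admissible membership pattern of those endpoints, the best set with that pattern depends on neither the arc nor the remaining noise. The arc changes the cost difference between two patterns by at most one. Shifting both remaining noise values by one in favor of a pattern gains at least one against every other pattern. This shift changes the noise density by a factor of at most $e^\varepsilon$. ∎

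**Lemma 9 (Arora, Rao and Vazirani, 2009).** *There is a constant $c_0>0$ with the following property. Let $w_1,\dots,w_s$ be unit vectors whose squared distances obey the triangle inequality, with $\sum_{a,b}\|w_a-w_b\|^2\ge s^2/2$. A randomized polynomial-time algorithm finds index sets $P_0,Q_0$, each of size at least $c_0s$, with $\|w_a-w_b\|^2\ge c_0/\sqrt{\log s}$ for all $a\in P_0$ and $b\in Q_0$.*

The output can be checked, so repetition makes the failure probability negligible.

### 4.2 DP-Components

The input is now a directed multigraph on $N$ public nodes, and each arc is a record. In an ordered partition of the nodes, an arc is *backward* if it points to an earlier block.

**Theorem 10.** *An $(\varepsilon,\delta)$-DP polynomial-time algorithm outputs an ordered partition such that, with probability $1-\beta$:*

1. *any two nodes in the same block are strongly connected in the input; and*
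2. *at most $N\operatorname{polylog}(N/\beta\delta)/\varepsilon$ arcs are backward.*

The algorithm is recursive. A call on a set $U$ of $s$ nodes sees only the arcs inside $U$, and uses two convex programs.

The first ranges over functions $\rho:U^2\to[0,1]$ that vanish on the diagonal and satisfy $\rho(a,c)\le\rho(a,b)+\rho(b,c)$. For a parameter $\lambda$ fixed below, it minimizes
$$\sum_{\text{arcs }(a,b)}\rho(a,b)+\frac\lambda s\sum_{a,b\in U}(1-\rho(a,b))^2.\tag{1}$$
For its minimizer, define
$$\mathrm{out}(a)=\frac1s\sum_b(1-\rho(a,b)),\qquad \mathrm{in}(a)=\frac1s\sum_b(1-\rho(b,a)).$$

The second is the directed cut relaxation of Agarwal et al. (2005). Let $\mathcal K_U$ consist of the Gram matrices $G$ of unit vectors $w_0$ and $(w_a)_{a\in U}$ whose squared distances obey the triangle inequality and satisfy $\sum_{a,b\in U}\|w_a-w_b\|^2\ge s^2/2$. With $\phi(a)=\|w_0-w_a\|^2$, the loss of an arc $(a,b)$ is
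$$d_G(a,b)=\tfrac18\left(\|w_a-w_b\|^2+\phi(b)-\phi(a)\right)=\tfrac14(1-G_{ab}+G_{0a}-G_{0b}).$$
This is nonnegative, obeys the triangle inequality, and is $1$-Lipschitz in $G$. If $w_a=w_0$ on a set $A$ and $w_a=-w_0$ elsewhere, then the total loss is $\partial(A)$. That matrix lies in $\mathcal K_U$ whenever $0.1s\le|A|\le0.9s$. Put $\Delta=c_0/\sqrt{\log N}$.

> **Algorithm 3: DP-Components$(U)$**
> 1. If $|U|\le1$, return $U$ as one block.
> 2. Release all values $\mathrm{out}(a)$ and $\mathrm{in}(a)$ by the Gaussian mechanism. The *core* is the set of nodes for which both released values are at least $0.55$.
> 3. **If the core has at least $s/2$ nodes:**
>    - Run DP-Propagate from the core along the arcs to get $F$, and along the reversed arcs to get $B$.
>    - Return DP-Components$(U\setminus F)$, then the block $F\cap B$, then DP-Components$(F\setminus B)$.
> 4. **Otherwise:**
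>    - Run DP-Gram on $\mathcal K_U$ with $\xi=\Delta/16$. Apply Lemma 9 to the vectors of its output $G'$ to get $P_0,Q_0$, aborting if this fails.
>    - Let $t$ be a median of $\phi$ on $P_0$. If at least half of $Q_0$ has $\phi\ge t$, set $P=P_0\cap\{\phi\le t\}$ and $Q=Q_0\cap\{\phi\ge t\}$. If not, set $P=Q_0\cap\{\phi\le t\}$ and $Q=P_0\cap\{\phi\ge t\}$.
>    - Let $A$ be the output of DP-Cut$(P,Q)$. Return DP-Components$(U\setminus A)$, then DP-Components$(A)$.

Step 3 follows the forward–backward method of Fleischer et al. (2000), and the median split is from Agarwal et al. (2005).

#### 4.2.1 Privacy Analysis

We first take $\varepsilon=1$. Every recursive call shrinks the node set by a constant factor, whatever the noise. So the depth is $O(\log N)$, and there are at most $N$ nontrivial calls. Calls at the same depth have disjoint node sets, so an arc is seen by at most one of them.

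By composition, it suffices to run each private subroutine with suitable parameters $\varepsilon_0=\Theta(1/\log N)$ and $\delta_0=\Theta(\delta/\log N)$. We give each subroutine failure probability $\beta_0=\beta/(10N)$.

It remains to analyze Step 2. Let $\rho,\rho'$ minimize (1) for neighboring graphs. The two objectives differ by a function with values in $[0,1]$. Adding their strong convexity inequalities gives
$$\frac{2\lambda}{s}\sum_{a,b}(\rho(a,b)-\rho'(a,b))^2\le1.$$
By Cauchy–Schwarz, the vector $(\mathrm{out},\mathrm{in})$ has $\ell_2$-sensitivity at most $\lambda^{-1/2}$. Choose $\lambda$ to be a sufficiently large multiple of $\log(1/\delta_0)\log(N/\beta_0)/\varepsilon_0^2$. Then the Gaussian mechanism is $(\varepsilon_0,\delta_0)$-DP, and all its errors are at most $0.04$ with probability $1-\beta_0$.

#### 4.2.2 Utility Analysis

Assume that every subroutine meets its guarantee, which has probability at least $1-\beta/2$.

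**Lemma 11.** *Any two core nodes are strongly connected. If the core has fewer than $s/2$ nodes, then some $A\subseteq U$ has $0.1s\le|A|\le0.9s$ and $\partial(A)=O(\lambda s\log s)$.*

*Proof.* Let $\rho_0(a,b)$ be $1$ if $b$ is unreachable from $a$, and $0$ otherwise. The function $\max(\rho,\rho_0)$ is feasible for (1) and agrees with $\rho$ on arcs. Optimality therefore forces $\rho\ge\rho_0$. A core node has $\mathrm{out},\mathrm{in}>1/2$, so it reaches more than half of $U$ and is reached by more than half. Two such sets always intersect, which proves the first claim.

If the core is small, then at least $s/4$ nodes have $\mathrm{out}<0.6$, or at least $s/4$ have $\mathrm{in}<0.6$. Reversing arcs and complementing $A$ exchanges these cases, so assume the first. Call these nodes centers. Following Călinescu et al. (2005), order the centers randomly and draw $r$ uniformly from $[0,1/4]$.

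Each ball $\{b:\rho(c,b)\le r\}$ about a center $c$ has fewer than $0.8s$ nodes, and the balls cover all centers. Let $A$ be the union of the shortest prefix of balls containing at least $0.1s$ nodes. Then $|A|\le0.9s$.

If an arc $(a,b)$ leaves $A$, then the first ball containing $a$ misses $b$. Sort the centers $c$ by $\rho(c,a)$. The $i$th can be responsible only if it precedes the previous $i-1$ in the random order, and $r\in[\rho(c,a),\rho(c,b))$. These events are independent, with joint probability at most $4\rho(a,b)/i$. Hence
$$\mathbb E\,\partial(A)\le4(1+\log s)\sum_{\text{arcs}}\rho(a,b).$$
The sum is at most $\lambda s$, by comparison with $\rho=0$ in (1). ∎

*Proof of Theorem 10.* In Step 3, Lemma 3 shows that every node of $F$ is reachable from the core and every node of $B$ reaches it. So $F\cap B$ lies in one strong component. A backward arc between the three parts either leaves $F$ or enters $B$. Lemma 3 bounds the number of these arcs by $\tilde O(s)$.

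In Step 4, Lemmas 7 and 11 give $G\in\mathcal K_U$ with total loss $\tilde O(s)$ and $\|G-G'\|_{\max}\le\Delta/16$. For $a\in P$ and $b\in Q$, the median split ensures $\phi(b)\ge\phi(a)$. Thus $d_{G'}(a,b)\ge\Delta/8$, and $d_G(a,b)\ge\Delta/16$.

For $r$ uniform in $[0,\Delta/16)$, the set $\{b:\min_{a\in P}d_G(a,b)\le r\}$ contains $P$ and avoids $Q$. An arc $(a,b)$ leaves it with probability at most $16d_G(a,b)/\Delta$. So some admissible cut has $\tilde O(s)$ arcs, and DP-Cut also finds one of size $\tilde O(s)$. Summing over the recursion gives at most $V=\tilde O(N)$ backward arcs.

For general $\varepsilon$, first keep each arc independently with probability $\varepsilon/2$. Amplification gives $(\varepsilon,\delta)$-DP, and strong connectivity in the sample implies it in the input. There are at most $N^N$ ordered partitions. By Chernoff and union bounds, with probability $1-\beta/2$, every one with at most $V$ backward arcs in the sample has $O((V+N\log N+\log(1/\beta))/\varepsilon)$ in the input. ∎

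### 4.3 Application: 2-SAT and Majority Languages

For 2-SAT, apply Theorem 10 to the implication graph of Aspvall et al. (1979), where a clause $a\vee b$ gives the arcs $\bar a\to b$ and $\bar b\to a$. In a satisfiable formula, a literal and its negation fall in different blocks. Make the later one true. If $a\vee b$ is violated and neither of its arcs is backward, then the block positions satisfy $a<\bar a\le b<\bar b\le a$, which is impossible. So $\tilde O(n/\varepsilon)$ clauses are violated.

Larger domains need a further idea. A *walk* $p$ is a sequence of binary constraints, each traversed in either direction, with each step starting at the variable where the previous one ended. Given domains $E_v$, let $B+p$ be the set of final values of assignments along the walk that start in $B$, stay in the domains, and satisfy each step. Different visits to a variable may take different values. We write $p+p'$ for concatenation and $jp$ for $j$ repetitions.

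**Lemma 12 (Dalmau et al., 2019).** *Consider an instance whose constraints are binary and preserved by a majority operation. Suppose there are nonempty sets $E_v^1\subseteq\dots\subseteq E_v^{q+1}$ such that:*

1. *every constraint is arc consistent for each $E^\ell$; and*
2. *for all $\ell\le q$, all $c\in E^\ell_v$, and all closed walks $p,p'$ at $v$, there is a $j$ with $c\in\{c\}+j(p+p')+p$, computed within $E^{\ell+1}$.*

*Then the instance is satisfiable.*

This is a special case of their theorem that the condition (IPQ) implies satisfiability. Their condition also allows trees to hang off the walks, and arc consistency extends an assignment of a walk to those trees.

**Theorem 13.** *If $\Gamma$ has a majority polymorphism, an $(\varepsilon,\delta)$-DP polynomial-time algorithm violates $\tilde O(n/\varepsilon)$ constraints of any satisfiable instance with probability at least $2/3$.*

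*Proof.* A relation preserved by a majority operation $f$ is the conjunction of its projections onto at most two coordinates (Baker and Pixley, 1975). So we may assume that each constraint is an $f$-invariant binary relation on two distinct variables, padding unary constraints with an arbitrary second variable.

Start with full domains. For $\ell=q+1,\dots,1$, do the following.

1. Apply Theorem 4 to the current domains, and call the result $E^\ell$.
2. If $\ell>1$, build a graph on the pairs $(v,B)$ with $B\subseteq E^\ell_v$. Each constraint, in each direction $u\to v$, contributes the arc $(u,B)\to(v,B')$ whenever $B'$ contains all values of $E^\ell_v$ compatible with some value in $B$. Apply Theorem 10. Delete $c$ from the current domain of $v$ if one block contains nodes $(v,B)$ and $(v,B')$ with $c\in B\setminus B'$.

Let $S^*$ consist of *all possible* $f$-invariant binary constraints on distinct variables that are arc consistent for every $E^\ell$ and would contribute no backward arc in any round. Output a solution of $S^*$, if there is one.

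There are $2q+1$ private calls, each with $O(n)$ nodes or variables and $O(1)$ records per constraint. The instance $S^*$ has size $O(n^2)$ and depends only on their outputs. Privacy and polynomial running time follow.

Suppose all calls succeed, which has probability at least $2/3$ for a suitable constant $\beta$. Then $S^*$ contains all but $\tilde O(n/\varepsilon)$ input constraints. It remains to show that $S^*$ is satisfiable.

Let $x$ solve the input. As long as $x$ lies in the domains, each arc is a valid implication $x_u\in B\Rightarrow x_v\in B'$. Nodes in one block are strongly connected, so no value of $x$ is deleted in Step 2. None is deleted in Step 1 either. Hence all the sets $E^\ell_v$ are nonempty.

Now take $c\in E^\ell_v$ with $\ell\le q$, and closed walks $p,p'$ at $v$ in $S^*$, not both empty. Work within $E^{\ell+1}$. Some power of every binary relation on a finite set is idempotent, so choose $j\ge1$ such that $w=j(p+p')$ induces an idempotent relation. With $B=\{c\}+w$, we have
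$$B+w=(B\cup\{c\})+w=B.$$
Consequently, the nodes $(v,B\cup\{c\})$, $(v,B)$ and $(v,B+p)$ reach one another through arcs of $S^*$. None of these arcs is backward, so the three nodes shared a block in round $\ell+1$. Since $c$ was not deleted, it lies in $B+p$. Lemma 12 now applies. ∎

### 4.4 Application: Approximating Every CSP

Identify $D$ with $\{0,\dots,q-1\}$. Encode an assignment as the vector $\chi(x)$ with a constant coordinate $\chi_0=1$ and coordinates $\mathbf 1[x_v=c]$ for $c\ne0$. For a matrix $G$ on these coordinates, let $G[z]$ be its principal submatrix on coordinate $0$ and the coordinates of the variables of a constraint $z$. For a distribution $\mu$ on assignments to those variables, let $M_\mu=\mathbb E_\mu[\chi\chi^\top]$.

The basic SDP value $\mathrm{sdp}(S)$ is the minimum of $\sum_z\Pr_{\mu_z}[z\text{ is violated}]$ over $G\succeq0$ and distributions $\mu_z$ with $G[z]=M_{\mu_z}$. Its integrality gap curve is
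$$\mathrm{gap}_\Gamma(t)=\sup\{\mathrm{OPT}(S)/|S|:\ \mathrm{sdp}(S)\le t|S|\}.$$

**Theorem 14.** *For every $\Gamma$ and $\eta\in(0,1)$, there are a constant $C_{\Gamma,\eta}$ and a polynomial-time $(\varepsilon,\delta)$-DP algorithm with the following guarantee. If $m\ge C_{\Gamma,\eta}\,n\log n\log(n/\delta)/\varepsilon$, then with probability at least $2/3$ the fraction of violated constraints is at most*
$$\mathrm{gap}_\Gamma(\mathrm{OPT}(S)/m+\eta)+\eta.$$

The proof is in Appendix B. For languages of bounded width, $\mathrm{gap}_\Gamma(t)\to0$ as $t\to0$ (Barto and Kozik, 2016). For all of these, $\tilde O(n/\varepsilon)$ constraints thus suffice to reach any constant error on satisfiable instances.

### 4.5 Lower Bound

Call $\Gamma$ *trivial* if some constant assignment satisfies all its relations.

**Theorem 15.** *For every nontrivial $\Gamma$ there is $c>0$ such that, for large $n$ and $\delta\le c\varepsilon$, no $(\varepsilon,\delta)$-DP algorithm violates at most $cn/\varepsilon$ constraints with probability $2/3$ on every satisfiable instance.*

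*Proof.* On $qk$ variables, impose every constraint whose variables are distinct. Any assignment gives some $k$ variables the same value, so this instance is unsatisfiable. A minimal unsatisfiable subinstance has $h\ge2$ constraints. Split it into two nonempty parts $I_0,I_1$. Each is satisfiable, and they have no common solution.

Take $K=\lfloor n/qk\rfloor$ disjoint groups of variables and a uniform $b\in\{0,1\}^K$. In group $i$, place $\lceil1/\varepsilon\rceil$ copies of $I_{b_i}$. From the output, guess $b_i=0$ exactly when $I_0$ is satisfied there. Each wrong guess costs at least $1/\varepsilon$ violations. Let $W$ count the wrong guesses, and put $\kappa=e^{-2h}/10$.

Flipping $b_i$ changes at most $2h/\varepsilon$ records. For small enough $c$, group privacy gives
$$\Pr[W\le\kappa K,\ i\text{ right}]\le e^{2h}\Pr[W\le\kappa K+1,\ i\text{ wrong}]+0.1.$$
If $\Pr[W\le\kappa K]\ge2/3$, summing over $i$ yields $0.6K\le0.2K+e^{2h}$. This fails for large $K$. ∎

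**Corollary 16 (Private Schaefer Theorem).** *Every finite Boolean language falls into one of three cases.*

1. *It is trivial.*
2. *The optimal number of violations for private algorithms on satisfiable instances is $\tilde\Theta(n/\varepsilon)$ when $\delta\le c\varepsilon$, and this is attained in polynomial time.*
3. *Its CSP is NP-complete. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm guarantees $\operatorname{poly}(n)$ violations, even without privacy.*

*Proof.* By Schaefer's theorem, a nontrivial language is Horn, dual Horn, affine, bijunctive, or NP-complete. Theorem 4 covers the first two cases. Theorem 6 covers the affine case, with $f(a,b,c)=a\oplus b\oplus c$. The 2-SAT algorithm covers the bijunctive case, and Theorem 15 gives the lower bound. In the last case, repeating every constraint more times than the promised number of violations would force an exact solution. ∎

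## Appendix A. Proof of Lemma 7

Set $\Lambda=\log(2N^2/\beta\delta)$, $r=\lceil C_1\Lambda/\xi^2\rceil$ for a large constant $C_1$, and $\nu=3L\sqrt{r\Lambda}/\varepsilon$. DP-Gram has three steps.

1. Find $G\in\mathcal K$ minimizing $\sum_z\ell_z(G)+\nu\operatorname{tr}(\Sigma\log\Sigma)$, where $\Sigma=G+I$.
2. For $i\le r$, draw $g_i=\Sigma^{1/2}u_i+u'_i$, with independent standard Gaussian vectors $u_i,u'_i$.
3. Output a point $G'\in\mathcal K$ nearest in $\|\cdot\|_{\max}$ to $\hat G=\frac1r\sum_ig_ig_i^\top-2I$.

**Utility.** The eigenvalues of $\Sigma$ lie in $[1,2N]$ and sum to at most $2N$. So $\operatorname{tr}(\Sigma\log\Sigma)\in[0,2N\log(2N)]$, and $G$ has excess loss at most $2\nu N\log(2N)$.

We have $\mathbb E\hat G=G$, and each entry of $g_ig_i^\top$ is a product of Gaussians of variance at most $3$. Bernstein's inequality and a union bound give $\|\hat G-G\|_{\max}\le\xi/2$ with probability $1-\beta$. Hence $\|G'-G\|_{\max}\le\xi$.

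**Stability.** Let $\Sigma_1,\Sigma_2$ arise from neighboring datasets. Put $T=\Sigma_1^{1/2}-\Sigma_2^{1/2}$ and $h=\|T\|_F$. Adding the two first-order optimality conditions cancels the common losses, leaving
$$\nu\langle\log\Sigma_1-\log\Sigma_2,\ \Sigma_1-\Sigma_2\rangle\le L\|\Sigma_1-\Sigma_2\|_{\max}\le2\sqrt2\,Lh.$$
The last step holds because the rows of both square roots have norm at most $\sqrt2$.

For positive scalars, $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$, by Cauchy–Schwarz applied to $\int_b^at^{-1/2}dt$. Let $(a_i,e_i)$ and $(b_j,e'_j)$ be orthonormal eigenpairs of the two matrices. Summing the scalar inequality with weights $\langle e_i,e'_j\rangle^2$ shows that the inner product above is at least $4h^2$. Therefore $h\le L/(\sqrt2\nu)$.

We use only $h\le L/\nu$. The objective is strongly convex, so this slack allows Step 1 to be solved to inverse polynomial accuracy by the ellipsoid method.

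**Privacy.** Let $p_1,p_2$ be the densities of one sample $g_i$ under the two datasets. Conditional on $u_i$, these are unit-covariance Gaussians whose means differ by $Tu_i$. Suppose $t\ge1$ and $t^2h^2\le1/4$. Joint convexity gives
$$\mathbb E_{p_1}(p_1/p_2)^t\le\mathbb E_u\exp\!\left(\tfrac{t(t+1)}2\|Tu\|^2\right)\le\det(I-2t^2T^2)^{-1/2}\le e^{2t^2h^2}.$$
Take $t=2\Lambda/\varepsilon$, so that $t^2h^2\le4\Lambda/(9r)\le1/4$. By Markov's inequality, the privacy loss of all $r$ samples exceeds $\varepsilon$ with probability at most
$$\exp(2rt^2h^2-t\varepsilon)\le e^{-\Lambda}\le\delta.$$
The same holds with the datasets exchanged, and Step 3 is post-processing. ∎

## Appendix B. Proof of Theorem 14

We first show that approximately feasible SDP solutions can be repaired. This is a form of the robustness theorem of Raghavendra and Steurer (2009).

**Lemma 17.** *There is $c=c(q,k)>0$ such that the following holds for all $\theta\in(0,1)$. If $\tilde G\succeq0$ and $\|\tilde G[z]-M_{\mu_z}\|_{\max}\le c\theta$ for every $z\in S$, then*
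$$\mathrm{sdp}(S)\le\sum_z\Pr_{\mu_z}[z\text{ is violated}]+\theta|S|.$$

*Proof.* Discard unused variables and divide $\tilde G$ by $\tilde G_{00}$. The local errors remain $O(c\theta)$. Choose a block diagonal matrix $Y$, zero in row and column $0$, so that each variable's block in $\tilde G+Y$ is diagonal and matches its entries in row $0$. Then $\|Y\|=O(c\theta)$.

Let $M$ be the moment matrix of a uniformly random assignment, and set
$$G=(1-\theta)(\tilde G+Y)+\theta M.$$
The covariance block of each variable under $M$ has least eigenvalue $q^{-2}$, so $M\succeq0\oplus q^{-2}I$. Thus $G\succeq0$ for small enough $c$.

Fix a constraint $z$. The constant function, the indicators in $\chi$, and their products on pairs of distinct variables are linearly independent. Hence $(\tilde G+Y)[z]=M_{\mu_z+\sigma}$ for a signed measure $\sigma$ with total mass zero and atoms of size $O(c\theta)$. For small enough $c$, the measure $(1-\theta)\sigma+\theta\cdot\mathrm{uniform}$ is nonnegative, and it has mass $\theta$. Adding $(1-\theta)\mu_z$ gives a distribution with moments $G[z]$. Its violation probability exceeds that of $\mu_z$ by at most $\theta$. ∎

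*Proof of Theorem 14.* Put $\theta=\eta/10$, $L=1/(c\theta^2)$ and $\xi=\theta/L$. Let $\mathcal K$ contain all positive semidefinite matrices with diagonal at most $1$, indexed by the $O(n)$ coordinates of $\chi$. Define
$$\ell_z(G)=\min_\mu\left\{\Pr_\mu[z\text{ is violated}]+L\|G[z]-M_\mu\|_{\max}\right\}.$$
These losses are convex and $L$-Lipschitz, and their sum has minimum at most $\mathrm{OPT}(S)$ on $\mathcal K$. The algorithm is as follows.

1. Run DP-Gram with parameters $(\varepsilon/2,\delta)$ and $\beta=1/20$ to obtain $G'$.
2. Map the vectors of $G'$ to $\mathbb R^h$ by a matrix with independent $N(0,1/h)$ entries. Round each image to the nearest point of a fixed $h^{-1/2}$-net of the ball of radius $2$. Let $\tilde G$ be the resulting Gram matrix.
3. Give each variable an independent uniform color among $\lceil10k^2/\theta\rceil$. Its *type* consists of its color and its $q-1$ rounded vectors.
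4. Run the Exponential Mechanism with parameter $\varepsilon/2$ over the assignments that are constant on each type.

Privacy follows by composition. Each projected inner product is unbiased with variance at most $2/h$, and each projected vector leaves the ball with probability $O(1/h)$. So $\mathbb E|\tilde G_{ij}-G'_{ij}|=O(h^{-1/2})$. Choose a constant $h$ such that $\mathbb E\|(\tilde G-G')[z]\|_{\max}\le\xi/10$ for every $z$. There are then constantly many types, and the algorithm runs in polynomial time.

For large enough $C_{\Gamma,\eta}$, the excess loss in Lemma 7 is at most $\theta m$. Passing from $G$ to $G'$ costs at most another $\theta m$. By Markov's inequality, so does passing to $\tilde G$, with probability at least $0.9$. On these events,
$$\sum_z\ell_z(\tilde G)\le\mathrm{OPT}(S)+3\theta m\le2m.$$

Let $\mu_z$ attain $\ell_z(\tilde G)$. A constraint with $\|\tilde G[z]-M_{\mu_z}\|_{\max}>c\theta$ has loss above $1/\theta$, so there are at most $2\theta m$ of them. With probability at least $0.95$, at most $\theta m$ constraints contain two distinct variables of the same color.

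Remove both kinds of constraints, and identify variables of the same type. The result is an instance $\bar S$ of $\Gamma$ with at least $(1-3\theta)m$ constraints. The vectors of the types give it the same local matrices as before. Lemma 17 therefore yields
$$\frac{\mathrm{sdp}(\bar S)}{|\bar S|}\le\frac{\mathrm{OPT}(S)/m+4\theta}{1-3\theta}\le\frac{\mathrm{OPT}(S)}m+\eta.$$

By the definition of the gap curve, some assignment that is constant on types violates at most a fraction $\mathrm{gap}_\Gamma(\mathrm{OPT}(S)/m+\eta)+3\theta$ of $S$. With probability at least $0.95$, Step 4 loses only $O(1/\varepsilon)\le\theta m$ further constraints. The failure probabilities sum to at most $1/4$. ∎
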